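\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,framed,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\vq}{\tilde{Q}}
\allowdisplaybreaks

\begin{document}
\title{Universal Max-Weight Can Have Mean Backlog $m^{\Theta(H)}$ in Lightly Loaded Wired Networks with Multicast Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many packets accumulate under the Universal Max-Weight (UMW) policy of Sinha and Modiano, run with its Extended Nearest To Origin scheduler. In a network with $m$ links and routes of depth $H$, the original analysis loses a factor $(2m+1)^H$ between the virtual and the physical queues. We show that a loss of this form really occurs, with no adversary and at any fixed load, however small. For large $m$ and $15\le H\le m^{1/13}$, we construct a directed acyclic wired network with independent Bernoulli unicast and multicast sources in which the long-run mean backlog is at least $m^{H/40}$, however ties are broken. Static routing has mean backlog $O(m)$ on the same network. With unicast traffic alone we obtain $2^{\Omega(H)}$, using a number of links polynomial in $H$. Both constructions use some exponentially small arrival rates. Conversely, UMW has mean backlog $O(m^{H+7})$ in every wired network with at most $m$ independent Bernoulli sources, provided that their rates and the load are at most $1/2$. In the stated range, the worst case is therefore $m^{\Theta(H)}$.
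\end{abstract}

\section{Introduction}
The \emph{Universal Max-Weight} (\textbf{UMW}) policy of Sinha and Modiano \cite{SM} controls unicast, broadcast, multicast and anycast traffic by means of one counter per link, called a virtual queue. A new packet takes the route on which the counters have the least sum. At each link, the \emph{Extended Nearest To Origin} (\textbf{ENTO}) rule serves the packet that has made the fewest hops.

The virtual queues have polynomially bounded mean. For the physical queues, \cite{SM} proves only that the backlog at time $t$ is $o(t)$. With $m$ links and routes of depth $H$, the proof bounds the backlog by $(2m+1)^H$ times the running maximum of the virtual queues. Simulations in \cite{SM} show smaller queues than under Back-Pressure, so one may hope that this factor is an artifact of the proof. In this paper we show that it is not. We first review what is known.

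For \textbf{UMW and its extensions}, the guarantee for the physical queues has remained rate stability in utility maximization \cite{SM2} and in recent work on distributed computing networks \cite{Li}. Ji, Joo and Shroff \cite{JJS} had earlier combined per-link counters with hop-count priority on fixed routes. They inflate the input of the counters by a factor $1+\epsilon$ and obtain positive recurrence.

For \textbf{other policies}, polynomial bounds are available. The bound of \cite{BSS} for Back-Pressure on fixed routes is quadratic in the hop count. Andrews et al.\ \cite{AFGZ} achieve polynomial delay with source routing, even against an adversary.

In \textbf{adversarial queueing theory}, Gamarnik \cite{Gam} proved that Nearest To Origin is stable even when links are fully loaded. His induction on hop counts is the source of the factor $(2m+1)^H$. Queues exponential in the route length were exhibited for this rule by Andrews et al.\ \cite{AAF}, and for a wider family of rules by Weinard \cite{Wei}. An exponential example for Max-Weight appears in \cite{LJA}. These are the closest lower bounds that we know. They rely on an adversary who times the injections and, in \cite{AAF,Wei}, also picks the routes. They do not apply when arrivals are i.i.d.\ and \textbf{UMW} picks the routes.

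Our results concern directed wired networks, and are as follows:
\begin{enumerate}
\item \textbf{A Superexponential Lower Bound:} With independent Bernoulli unicast and multicast sources and any fixed positive load, the long-run mean backlog can be $m^{\Omega(H)}$, for large $m$ and $15\le H\le m^{1/13}$. Thus even the base of the exponential grows with the network.
\item \textbf{Unicast Traffic:} Without packet duplication, the mean backlog can still be $2^{\Omega(H)}$ in a network with $O(H^{11})$ links.
\item \textbf{A Matching Upper Bound:} If arrivals are bounded, the load is below one, and a slot has no arrivals with positive probability, then the physical queues are strongly stable. For the class of instances used in the lower bound, the mean backlog is $O(m^{H+7})$.
\end{enumerate}
The lower bounds hold for every tie-breaking rule. They are specific to \textbf{ENTO}, they use some exponentially small rates, and they do not say how soon the backlog appears.

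Section \ref{sec:model} gives the model and the theorems, and Section \ref{sec:over} explains the idea. Section \ref{sec:virt} shows how \textbf{UMW} saturates a link of a lightly loaded network. Section \ref{sec:phys} builds an amplifier from such links. Section \ref{sec:up} gives the upper bound, and Section \ref{sec:con} lists open questions.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Network Model}
We use the wired case of the model in \cite{SM}. The network is a directed graph with $m\ge2$ links and is empty at time $0$. Every link is active in every slot and can carry one packet. A packet may cross its first link in the slot of its arrival, and it advances by at most one hop per slot. Queue lengths at time $t$ are measured before the arrivals of slot $t$.

\subsection{Traffic Model}
A class has a source and a set of destinations. Its admissible routes are the directed trees that are rooted at the source, reach all the destinations, and have only destinations as leaves. For unicast these are paths. The \emph{depth} $H$ is the largest number of links between the root and a leaf of an admissible route.

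Arrivals are i.i.d.\ over slots, with at most $A_{\max}\ge1$ packets per slot in total. The \emph{load} is at most $\rho$ if the class rates can be split among admissible routes so that no link carries rate more than $\rho$.

\begin{definition}
For $0<\rho\le1/2$, an instance is \emph{$\rho$-light} if its load is at most $\rho$, it has no more classes than links, and the classes have mutually independent Bernoulli arrivals with rates at most $\rho$.
\end{definition}

\subsection{The \textbf{UMW} Policy}
The packets of a class that arrive in slot $t$ take an admissible route $T$ that minimizes $\sum_{e\in T}\vq_e(t)$. If $A_e(t)$ new packets have the link $e$ on their route, then
\begin{equation}\label{lindley}
\vq_e(t+1)=\big(\vq_e(t)+A_e(t)-1\big)^+.
\end{equation}
Packets are copied where their routes branch. Each nonempty link sends a waiting copy that has made the fewest hops from its source. Ties between routes and between copies may be broken by any rule, possibly randomized, that does not see future arrivals.

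Let $Q(t)$ be the total number of copies in the physical queues. The \emph{mean backlog} is
\[
\overline{Q}=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E Q(t).
\]

\subsection{Characterization of the Worst-Case Backlog}
\begin{framed}
\begin{theorem}\label{thm:low}
Fix $\rho\in(0,1/2]$.

(a) For all sufficiently large $m$ and all integers $15\le H\le m^{1/13}$, there is an acyclic $\rho$-light instance with unicast and multicast classes, at most $m$ links and depth at most $H$, on which \textbf{UMW} has $\overline Q\ge m^{H/40}$.

(b) For all sufficiently large $H$, there is an acyclic $\rho$-light instance with only unicast classes, $O(H^{11})$ links and depth at most $H$, on which \textbf{UMW} has $\overline Q\ge2^{H/12}$.

Both bounds hold for every tie-breaking rule, and $Q(t)$ exceeds them in at least $99\%$ of the slots, in long-run expectation. On the same instances, one fixed route per class, with \textbf{ENTO}, gives a mean backlog at most linear in the number of links.
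\end{theorem}
\end{framed}

\begin{framed}
\begin{theorem}\label{thm:up}
Suppose that a wired network has load at most $1-\epsilon$ with $\epsilon>0$, and that a slot has no arrivals with probability $q>0$. Under \textbf{UMW} with any tie-breaking rule,
\[
\sup_t\E Q(t)\le C\,m^{H+2}\,\frac{A_{\max}^4}{\epsilon^2}\,\log\frac{2m}{q},
\]
where $C$ is an absolute constant.
\end{theorem}
\end{framed}

For a $\rho$-light instance we may take $A_{\max}=m$ and $\epsilon=1/2$, and we have $q\ge2^{-m}$. This gives our main result.

\begin{framed}
\begin{corollary}
For $\rho,m,H$ as in Theorem \ref{thm:low}(a), the worst-case mean backlog of \textbf{UMW}, over $\rho$-light instances with at most $m$ links and depth at most $H$, lies between $m^{H/40}$ and $O(m^{H+7})$.
\end{corollary}
\end{framed}
We have not optimized the constants in the exponents.

\section{Overview of the Construction}\label{sec:over}
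Suppose that many light flows can each choose between a common link and a private detour. In almost every slot, some of them see a positive virtual queue on the detour. \textbf{UMW} then keeps the common link busy nearly all the time, although all these flows would fit on their detours. We call such a link a \emph{gate}.

As long as a gate does not idle, the number of packets in the network that still need it is nearly constant. If high-priority packets for the gate pile up further upstream, its stock of low-priority packets must shrink by the same amount. A gate therefore adds up the backlog changes of its high-priority flows and passes the sum, with the opposite sign, to its low-priority flow. With $d$ gates per layer, a change is multiplied by $d$ every three hops. The rates grow geometrically with the layer, so that each layer can follow the one before it.

A rare pattern of arrivals, which we call a \emph{pulse}, starts this process. If the backlog is too small to supply the amplified change, some gate must idle. We make idle slots much rarer than pulses. The backlog must then be large almost always.

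In Sections \ref{sec:virt} and \ref{sec:phys} and their appendices, $\beta=\rho/4\le1/8$ and $d$ is a large integer. The required size of $d$ and the constants in $O(\cdot)$ depend only on $\rho$. For a sum $S$ of independent Bernoulli variables with $\E S=\mu$, Markov's inequality applied to $e^{\pm S}$ gives
\begin{equation}\label{chern}
\Pb(S\ge2\mu+y)\le e^{-y},\quad \Pb(S\le\mu/2-y)\le e^{-y}.
\end{equation}

\section{Virtual Queues: Saturating a Link}\label{sec:virt}
\subsection{Idle Slots}
A link $e$ is \emph{idle} in a slot if it sends nothing. It is \emph{virtually idle} in slot $t$ if $\vq_e(t)+A_e(t)=0$. Let $U_e(t)$ and $\tilde U_e(t)$ count the idle and the virtually idle slots before time $t$. Let $D_e(t)$ count the packets that have arrived before time $t$, have $e$ on their route, and have not yet crossed $e$.

\begin{framed}
\begin{lemma}\label{lem:debt}
For all $e$ and $t$, we have $\vq_e(t)\le D_e(t)\le Q(t)$ and
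\[
D_e(t)-\vq_e(t)=U_e(t)-\tilde U_e(t).
\]
\end{lemma}
\end{framed}
\begin{proof}
Both $D_e(t)-U_e(t)$ and $\vq_e(t)-\tilde U_e(t)$ equal $\sum_{s<t}A_e(s)-t$. If $D_e(t)=\vq_e(t)$ and $e$ is virtually idle in slot $t$, then no packet needs $e$, so $e$ is also idle. Hence $D_e-\vq_e$ never becomes negative. Finally, every packet counted in $D_e(t)$ has a copy in some queue.
\end{proof}

\subsection{Gates}
Let $x$ be the least integer with $\beta^{-x}\ge d^4$, and put $N=\lceil4d^2\beta^{-2x-3}\rceil$. Then
\begin{equation}\label{sizes}
N=O(d^{10}),\qquad N\beta^x=O(d^6),\qquad N\beta^3\ge4d^{10}.
\end{equation}
A \emph{gate} is a link $g=(v,w)$, the only link that enters $w$, together with the following attachments for each $i=1,\dots,N$:
\begin{itemize}
\item New nodes $u_i,z_i$ and links $(w,z_i)$, $(v,u_i)$, $(u_i,z_i)$.
\item A unicast \textsc{Filler} class from $v$ to $z_i$.
\item Two unicast \textsc{Toll} classes with destination $z_i$. Each has its own new source node, joined to $u_i$ by one link.
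\end{itemize}
All these classes have rate $\beta$. Other traffic that uses $g$ is called \emph{core} traffic.

Filler $i$ has two routes. Any link used by only one Bernoulli class has zero virtual queue. Hence the route through $g$ costs $\vq_g(t)$, and the \emph{detour} through $u_i$ costs $\vq_{(u_i,z_i)}(t)$. Let $R_i(t)$ follow the recursion \eqref{lindley}, fed by all arrivals of filler $i$ and of its two tolls. It is an upper bound on the cost of the detour.

\begin{definition}
A slot $t>x$ is \emph{regular} at $g$ if:

(R1) for at least two indices $i$, filler $i$ has an arrival in slot $t$, and both its tolls had arrivals in each of the preceding $x+1$ slots;

(R2) $R_i(t)\le d^2$ for all $i$, and $R_i(t)\ge x$ for at most $2N\beta^x+d^2$ indices $i$.
\end{definition}
Regularity depends only on the filler and toll arrivals.

\begin{framed}
\begin{lemma}\label{lem:gate}
For any core traffic and tie-breaking rule:

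(i) A gate is virtually idle in a given slot $t\ge1$ with probability at most $e^{-4d^{10}}$.

(ii) A given slot $t>x$ fails to be regular at $g$ with probability at most $(N+2)e^{-d^2}$.

(iii) A gate is not virtually idle in a regular slot. If the slots $t-x,\dots,t$ are regular at $g$, then $O(d^6)$ fillers choose $g$ in slot $t$, and none does if $\vq_g(t)>d^2$.
\end{lemma}
\end{framed}
\begin{proof}
See Appendix \ref{app:gate}.
\end{proof}
The gap between $d^6$ and $d^{10}$ is essential. A burst of $d^8$ packets will dominate the noise caused by the fillers, and yet be far more likely than a virtually idle slot.

\section{Amplification in the Physical Network}\label{sec:phys}
\subsection{The Two Networks}
We arrange node-disjoint gates in layers $0,1,\dots,L$, where $4\le L\le d$. Each gate in layer $k$ has an \textsc{Owner}, which is a core class of rate
\[
\lambda_k=d^{-2(L-k)-4}.
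\]
The owner reaches the tail of its gate along a private path of $3k+2$ links. After crossing its gate, it may \emph{visit} gates in higher layers. It enters each visited gate through a private link, called a \emph{connector}, from the head of the preceding gate on its route. Its destinations are the heads of the last gates on its route.

Layers $0,1,2$ consist of single gates $g_0,g_1,g_2$. The owner of $g_0$ visits $g_1$, and the owner of $g_1$ visits $g_2$. One more core class, the \textsc{Blocker}, has rate $\lambda_0$. It reaches $g_0$ over one private link and ends at the head of $g_0$. The higher layers come in two versions.

\begin{framed}
\begin{itemize}
\item \textbf{\textsc{Multicast Network}}: Each of the layers $3,\dots,L$ has $d$ gates. For $2\le k<L$, every owner in layer $k$ branches at the head of its gate and visits all gates of layer $k+1$. Put $\Gamma=d^{L-3}$.
\item \textbf{\textsc{Unicast Network}}: Here $L=4j+2$ and $r_0=g_2$. For $i=1,\dots,j$ there are gates $b_i,b_i',c_i,c_i',r_i$ in layers $4i-1$, $4i$, $4i+1$, $4i+1$, $4i+2$, respectively. The owner of $r_{i-1}$ visits $b_i$ and then $b_i'$. The owner of $b_i$ visits $c_i$, and the owner of $b_i'$ visits $c_i'$. The owners of $c_i$ and $c_i'$ both visit $r_i$. Put $\Gamma=2^j$.
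\end{itemize}
\end{framed}

Both networks are acyclic and have the following properties.

\emph{Routes.} Every core class has exactly one admissible route. Indeed, the attachments of a gate lead only to the sinks $z_i$, and connectors lead only to higher layers. So there is just one path from an owner's gate to each gate that it visits.

\emph{Priorities.} At a gate in layer $k$, fillers have made no hops and the owner has made $3k+2$. A visitor from layer $k'$, at the $\ell$-th gate that it visits, has made $3k'+2+2\ell$ hops. This is less than $3k+2$, because $k\ge k'+\ell$. Thus \textbf{ENTO} serves the fillers first, then the visitors or the blocker, and the owner last.

\emph{Size and load.} There are at most $d^2$ gates, each with at most $d$ visiting classes. There are $O(d^{10})$ links per gate, and fewer classes than links. The depth is at most $3L+3$. The core classes have total rate at most $2d^{-3}$. With the fillers on their detours, no link carries more than $3\beta$. Hence the instances are $\rho$-light.

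\subsection{Pulses}
Put $B=d^8$, $\tau=d^{3L+10}$ and $Z=\Gamma d^7\le d^{L+4}$. For a time $t_0>x$, define
\begin{align*}
t_1&=t_0+\tau, & t_2&=t_1+\tau,\\
t_3&=t_2+B, & t_4&=t_3+\lfloor B/(8\lambda_2)\rfloor.
\end{align*}
The \emph{window} $[t_0,t_4)$ has at most $4\tau$ slots, and $[t_2,t_3)$ is its \emph{burst}. For an interval $I$ in the window, let $|I|^\circ$ be the number of its slots outside the burst.

\begin{definition}
The window is a \emph{pulse} if:

(P1) in every slot of the burst, the blocker and the owner of $g_0$ have arrivals, and no other core class does;

(P2) for every core class, of rate $\lambda$ say, and every interval $I$ in the window, the number of its arrivals in the slots of $I$ outside the burst lies between $\lambda|I|^\circ/2-d^2$ and $2\lambda|I|^\circ+d^2$.
\end{definition}

These two events are independent. Since $\log\tau=O(d\log d)$, Eqn.\ \eqref{chern} and a union bound show that (P2) has probability at least $1/2$. Hence the probability $\pi$ of a pulse satisfies
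\begin{equation}\label{pulse}
\pi\ge\tfrac12\big(\lambda_0^2/2\big)^B\ge\exp\big(-O(d^9\log d)\big).
\end{equation}
The main step is the following sample-path statement.

\begin{framed}
\begin{lemma}\label{lem:amp}
Suppose that $Q(t_0)\le Z$, that the window is a pulse, and that all its slots are regular at all gates. Then some gate is idle in some slot of the window.
\end{lemma}
\end{framed}
\begin{proof}
See Appendix \ref{app:amp}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}
By Lemma \ref{lem:gate}(ii), the probability that some slot of a window is not regular at some gate is at most
\[
\xi=4\tau d^2(N+2)e^{-d^2}.
\]
A pulse depends only on core arrivals from slot $t_0$ onwards. It is therefore independent of $Q(t_0)$ and the regularity events, taken jointly. By Lemma \ref{lem:amp}, the window starting at $t_0$ contains an idle slot of a gate with probability at least $\pi\big(\Pb(Q(t_0)\le Z)-\xi\big)$. Each slot lies in at most $4\tau$ windows, so
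\[
\pi\sum_{x<t_0<T}\big(\Pb(Q(t_0)\le Z)-\xi\big)\le4\tau\sum_g\E U_g(T+4\tau).
\]
On the other hand, Lemmas \ref{lem:debt} and \ref{lem:gate}(i) give
\[
\E U_g(t)\le\E Q(t)+1+te^{-4d^{10}}.
\]
Here $\E Q(t)$ is bounded by Theorem \ref{thm:up}, which is proved independently below. Dividing by $\pi T$, we get
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pb(Q(t)\le Z)\le\xi+\frac{4\tau d^2e^{-4d^{10}}}{\pi}.
\]
By \eqref{pulse}, the right side is less than $0.01$ for large $d$. In particular $\overline Q\ge0.99Z$.

For part (a), take the multicast network with $d=\lfloor m^{1/13}\rfloor$ and $L=\lfloor H/3\rfloor-1$. Then $4\le L\le d$, and the depth is at most $H$. For large $m$ the number of links is $O(d^{12})\le m$, and
\[
Z=d^{L+4}\ge d^{H/3+2}\ge2m^{H/40}.
\]
For part (b), take the unicast network with $d=H$ and $j=\lfloor(H-9)/12\rfloor$. It has $O(H)$ gates, $O(H^{11})$ links and depth at most $12j+9\le H$. Also $Z=2^jH^7\ge2\cdot2^{H/12}$.

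Finally, suppose that every filler always takes its detour. Each link $(u_i,z_i)$ is then fed by three independent Bernoulli streams of rate at most $1/8$, and has mean queue $O(1)$. The other attached links hold at most one packet each. The core classes have the remaining links to themselves. Consider the number of transmissions still owed to core packets, which bounds the number of core copies. At least one of these transmissions is made in every slot in which any is owed. Each core arrival adds at most $3L+3+2d\le6d$ of them. The input per slot thus has mean at most $12d^{-2}\le1/2$ and second moment $O(1)$. The usual quadratic drift bound gives a time-average mean of $O(1)$. \hfill$\square$

\section{A Matching Upper Bound}\label{sec:up}
We refine the induction on hop counts from \cite{Gam,SM} by keeping track of virtually idle slots, which erase the effect of old congestion. Call a slot \emph{quiet} if all virtual queues are zero and no packet arrives. Let $J(s,t)$ count the quiet slots in $[s,t)$. Put $M(t)=\max_e\vq_e(t)$, $\delta=1/(2m^H)$, and
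\[
K(t)=1+\max_{0\le s\le t}\big(M(s)-\delta J(s,t)\big).
\]

\begin{framed}
\begin{lemma}\label{lem:path}
On every sample path, $Q(t)\le2m^HK(t)$.
\end{lemma}
\end{framed}
\begin{proof}
Let $X_{k,e}(t)$ count the copies waiting at $e$ that have made fewer than $k$ hops, and let $X_k=\sum_eX_{k,e}$. Thus $X_0=0$ and $X_H=Q$. Let $s\le t$ be the last time with $X_{k,e}(s)=0$. The link $e$ sends at least $t-s-1$ such copies during $[s,t)$. Each such copy that reaches $e$ in this period belongs to a packet that arrived in $[s,t)$, or to one that had a copy counted in $X_{k-1}(s)$. Therefore
\begin{align*}
X_{k,e}(t)&\le X_{k-1}(s)+\sum_{r=s}^{t-1}\big(A_e(r)-1\big)+1\\
&\le X_{k-1}(s)-J(s,t)+M(t)+1.
\end{align*}
The second line uses \eqref{lindley} and the fact that $e$ is virtually idle in every quiet slot.

Let $C_0=0$ and $C_k=m(C_{k-1}+1)\le2m^k$. Assume inductively that $X_{k-1}\le C_{k-1}K$ at all times, where $k\le H$. Since $J$ is additive, $K(s)\le K(t)+\delta J(s,t)$. As $\delta C_{k-1}\le1$, it follows that
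\[
X_{k-1}(s)-J(s,t)\le C_{k-1}K(t).
\]
Also $M(t)+1\le K(t)$. Summing over $e$ gives $X_k(t)\le C_kK(t)$.
\end{proof}

\begin{framed}
\begin{lemma}\label{lem:K}
Under the assumptions of Theorem \ref{thm:up}, put $z=mA_{\max}^2/\epsilon$. Then $\sup_t\E K(t)=O\big(z^2\log(2m/q)\big)$, with an absolute constant.
\end{lemma}
\end{framed}
\begin{proof}
See Appendix \ref{app:K}.
\end{proof}
Theorem \ref{thm:up} follows from these two lemmas.

\section{Conclusion}\label{sec:con}
For lightly loaded wired networks with Bernoulli unicast and multicast sources, the worst-case mean backlog of \textbf{UMW} is $m^{\Theta(H)}$ when $m$ is large and $15\le H\le m^{1/13}$. In this range, a better general analysis of the policy can change only the constant in the exponent. A polynomial guarantee requires a change to the routing or to the packet scheduler.

Two questions remain open. For unicast traffic, our bounds leave a gap between $2^{\Omega(H)}$ and $m^{O(H)}$. We also do not know whether the lower bounds persist when all rates are at least inverse polynomial in $m$.

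\section{Appendix}
\subsection{Proof of Lemma \ref{lem:gate}}\label{app:gate}
\begin{proof}
(i) Suppose that, for some $i$, both tolls have arrivals in slot $t-1$ and the filler has one in slot $t$. Its detour then costs at least $1$. Either $\vq_g(t)>0$ or the filler chooses $g$, so $g$ is not virtually idle. The probability that there is no such $i$ is $(1-\beta^3)^N\le e^{-4d^{10}}$.

(ii) The number of indices in (R1) is binomial with mean $N\beta^{2x+3}\ge4d^2$. By \eqref{chern}, (R1) fails with probability at most $e^{-d^2}$.

The variable $R_i(t)$ is distributed as the maximum, over $t$ steps, of a random walk from $0$ with increments $A-1$, where $A$ is Binomial$(3,\beta)$. We have
\[
\E\beta^{-(A-1)}=\beta(2-\beta)^3\le1.
\]
The maximal inequality for nonnegative supermartingales gives $\Pb(R_i(t)\ge y)\le\beta^y$. The $R_i(t)$ are independent. By a union bound and \eqref{chern}, (R2) fails with probability at most $N\beta^{d^2}+e^{-d^2}\le(N+1)e^{-d^2}$.

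(iii) In a regular slot, two arriving fillers have detours of cost at least $x+1$. If $\vq_g\le x$, both choose $g$, and $\vq_g$ increases. In particular $g$ is not virtually idle. If $\vq_g>x$, it is still at least $x$ one slot later. After $x$ consecutive regular slots we thus have $\vq_g(t)\ge x$. Filler $i$ can then choose $g$ only if $R_i(t)\ge\vq_g(t)\ge x$. The claims follow from (R2) and \eqref{sizes}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:amp}}\label{app:amp}
\begin{proof}
Assume that no gate is idle in the window. By Lemma \ref{lem:gate}(iii), none is virtually idle either. By Lemma \ref{lem:debt}, for each gate $g$ there is a constant $W_g\le Z$ such that
\begin{equation}\label{const}
D_g(t)=W_g+\vq_g(t),\qquad t_0\le t\le t_4.
\end{equation}
Let $a_g(I)$ count the core packets that arrive at their sources during $I$ and have $g$ on their route. Let $Y_g(t)$ count the visitors in the queue of $g$. Let $V_g(t)$ count the packets of the owner of $g$ that have arrived but have not crossed $g$, and put
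\[
\Delta_g=V_g(t_4)-V_g(t_3).
\]

\noindent\textbf{Step 1: The virtual queues are small.} We claim that
\begin{equation}\label{small}
\vq_g(t)=O(d^6)
\end{equation}
for $t\in[t_1,t_4]$ if $g\ne g_0$, and for $t\in[t_1,t_2]$ if $g=g_0$.

A gate in layer $k$ carries at most $d+1$ core classes, of total rate at most $2\lambda_k$. A slot of the burst brings at most one core packet for any gate other than $g_0$. So (P2) gives
\begin{equation}\label{net}
a_g(I)-|I|\le-|I|^\circ/2+O(d^3)
\end{equation}
for every interval $I$ in the window, where for $g_0$ we require $I\subseteq[t_0,t_2)$.

We have $\vq_g(t_0+x)\le Z+x(N+d+1)$. If $\vq_g$ exceeded $d^2$ throughout $[t_0+x,t_1)$, no filler would choose $g$ there, and \eqref{net} would make $\vq_g(t_1)$ negative. Hence there is a last slot $s\in[t_0+x,t)$ with $\vq_g(s)\le d^2$. By Lemma \ref{lem:gate}(iii), $O(d^6)$ fillers choose $g$ in slot $s$, and none does in the later slots before $t$. Applying \eqref{net} to $[s,t)$ proves \eqref{small}.

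\smallskip
\noindent\textbf{Step 2: Service left for the core classes.} Call a slot \emph{free} at $g$ if no filler crosses $g$ in it. Let $F_g(I)$ count the free slots in $I$. Fillers start at the tail of $g$ and have top priority. Their physical queue $P_g$ therefore follows \eqref{lindley} with only the filler input, and $0\le P_g\le\vq_g$. If $f$ fillers choose $g$ during $I=[s,t)$, then
\begin{align*}
P_g(t)-P_g(s)&=f-|I|+F_g(I),\\
\vq_g(t)-\vq_g(s)&=f-|I|+a_g(I).
\end{align*}
Thus $F_g(I)=a_g(I)+O(d^6)$ in the range of Step 1. For a gate in layer $k$, we obtain
\begin{equation}\label{free}
\tfrac12\lambda_k|I|^\circ-O(d^6)\le F_g(I)\le4\lambda_k|I|^\circ+O(d^6).
\end{equation}
This holds for $I\subseteq[t_1,t_4)$ if $k\ge2$, and for $I\subseteq[t_1,t_2)$ if $k\le1$. By (P1) we also have
\begin{equation}\label{free1}
F_{g_1}([t_2,t_3))\ge B-O(d^6).
\end{equation}

\smallskip
\noindent\textbf{Step 3: Few visitors wait.} We claim that $Y_g(t)=O(d^7)$ if $g$ is in a layer $k\ge3$ and $t\in[t_2,t_4]$, and also if $g=g_1$ and $t=t_2$.

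Let $s$ be the last time in $[t_1,t]$ with $Y_g(s)=0$, or $s=t_1$ if there is none. Put $I=[s,t)$. In every free slot of $I$, except possibly the first, $g$ sends a visitor.

Visitors come over at most $d$ connectors. A connector is fed by a single gate, so it delays a packet by exactly one slot. That gate is in a lower layer, sends core packets only in its free slots, and satisfies \eqref{free} on $I$. Hence at most $4d\lambda_{k-1}|I|^\circ+O(d^7)$ visitors join the queue of $g$. Since $4d\lambda_{k-1}\le\lambda_k/4$, we get
\[
Y_g(t)\le Y_g(s)-\tfrac14\lambda_k|I|^\circ+O(d^7).
\]
If $Y_g(s)=0$, the claim follows. Otherwise $s=t_1$ and $\lambda_k|I|^\circ\ge\lambda_0\tau=d^{L+6}$. By \eqref{const} and \eqref{small}, $Y_g(s)\le D_g(s)\le d^{L+4}+O(d^6)$, and the claim follows again.

\smallskip
\noindent\textbf{Step 4: The pulse changes $V_{g_2}$.} A blocker packet waits at $g_0$ in every slot of the burst except possibly the first. The owner of $g_0$ is not served in those slots. So at most $Y_{g_1}(t_2)+2=O(d^7)$ visitors cross $g_1$ during the burst.

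The gate $g_1$ is never idle. By \eqref{free1}, at least $B-O(d^7)$ packets of its owner cross it during the burst. They go on to $g_2$, which has only $O(d^6)$ free slots in the burst. Hence
\[
Y_{g_2}(t_3)\ge B-O(d^7).
\]
By \eqref{free}, $g_2$ has at most $B/2+O(d^6)$ free slots in $[t_3,t_4)$. The visitors take all of them, so the owner of $g_2$ is not served there. By (P2),
\begin{equation}\label{kick}
\Delta_{g_2}\ge B/16-O(d^2)\ge d^8/17.
\end{equation}

\smallskip
\noindent\textbf{Step 5: The change is amplified.} Let $g$ be in a layer $k\ge3$, and write $p\to g$ if the owner of $p$ visits $g$. For $t\in\{t_3,t_4\}$ we have
\[
D_g(t)=V_g(t)+\sum_{p\to g}V_p(t)+O(d^7).
\]
Indeed, the packets not yet accounted for are of two kinds. There are $P_g(t)=O(d^6)$ fillers. The rest are visitors that have crossed their own gate. These are on connectors, in the queue of $g$, or, when $g=b_i'$, in the queue of $b_i$. By Step 3 there are $O(d^7)$ of them.

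By \eqref{const} and \eqref{small}, $D_g(t_4)-D_g(t_3)=O(d^6)$. Consequently,
\begin{equation}\label{linear}
\Delta_g=-\sum_{p\to g}\Delta_p+O(d^7),
\end{equation}
with a constant that does not depend on $g$ or $L$.

In the multicast network, \eqref{linear} changes the sign at layer $3$ and multiplies by $-d$ at each later layer. The errors form a geometric sum. So every gate $g$ in layer $L$ has
\[
\Delta_g=-(-d)^{L-3}\big(\Delta_{g_2}+O(d^7)\big).
\]
In the unicast network, applying \eqref{linear} to $b_i,b_i',c_i,c_i',r_i$ gives $\Delta_{r_i}=-2\Delta_{r_{i-1}}+O(d^7)$. Hence
\[
\Delta_{r_j}=(-2)^j\big(\Delta_{g_2}+O(d^7)\big).
\]
In both cases, \eqref{kick} yields a gate $g$ in layer $L$ with $|\Delta_g|\ge\Gamma d^8/18$. But at the times $t_3$ and $t_4$,
\[
0\le V_g\le D_g\le\Gamma d^7+O(d^6).
\]
For large $d$ this is a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:K}}\label{app:K}
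\begin{proof}
Write $\E_t$ for expectation given the history before slot $t$. Let $S(t)=\|\bm{\vq}(t)\|_2\ge M(t)$, and put $\theta=1/(4z)$ and $\kappa=\theta\epsilon/4$.

\smallskip
\noindent\textbf{Step 1: An exponential moment.} We use the method of Hajek \cite{Haj}. In one slot, $S$ changes by at most $\sqrt m A_{\max}=\sqrt{\epsilon z}$. A minimum-cost route costs no more than the average route in a splitting of load $1-\epsilon$. Hence, as in \cite{SM},
\[
\E_tS(t+1)^2-S(t)^2\le\epsilon z-2\epsilon S(t).
\]
Since $y'-y\le(y'^2-y^2)/(2y)$ for $y>0$, the drift of $S$ is at most $-\epsilon/2$ when $S(t)\ge z$. In that case we use $e^y\le1+y+y^2$ for $|y|\le1$. When $S(t)<z$, we have $e^{\theta S(t+1)}\le e^{1/2}<2$. Together these give
\begin{equation}\label{geo}
\E_te^{\theta S(t+1)}\le(1-\kappa)e^{\theta S(t)}+2\cdot\mathbf 1\{S(t)<z\}.
\end{equation}
In particular, $\E e^{\theta S(t)}\le2/\kappa$ for all $t$.

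\smallskip
\noindent\textbf{Step 2: Quiet slots recur.} Put $\eta=\theta\delta$, $b=q\eta/16$ and $a=(b/2)(q/2)^z$. Define
\[
\Psi(t)=1+ae^{\theta S(t)}-b(q/2)^{M(t)},
\]
so that $1/2\le\Psi(t)\le2e^{\theta S(t)}$. We claim that
\begin{equation}\label{psi}
\E_t\big[\Psi(t+1)e^{-\eta J(t,t+1)}\big]\le\Psi(t)-a\kappa e^{\theta S(t)}.
\end{equation}

\emph{Case I: $M(t)\ge1$.} A slot without arrivals lowers $M$ by one. Thus $\E_t(q/2)^{M(t+1)}\ge2(q/2)^{M(t)}$, and the last term of $\Psi$ has drift at most $-b(q/2)^{M(t)}$. If $S(t)<z$, this is at most $-2a$, which cancels the contribution of the indicator in \eqref{geo}.

\emph{Case II: $M(t)=0$.} The drift of $\Psi$ is at most $-a\kappa+2a+b\le-a\kappa+2b$. The slot is quiet with probability $q$. So the factor $e^{-\eta J(t,t+1)}$ lowers the expectation by at least $q(1-e^{-\eta})/2\ge4b$.

This proves \eqref{psi}, whose right side is at most $(1-a\kappa/2)\Psi(t)$. Iterating from time $s$, we obtain
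\[
\E e^{-\eta J(s,t)}\le\frac8\kappa\,(1-a\kappa/2)^{t-s}.
\]

\smallskip
\noindent\textbf{Step 3: The mean of $K(t)$.} By the Cauchy--Schwarz inequality,
\begin{align*}
\E e^{\theta(K(t)-1)/2}&\le\sum_{s=0}^t\big(\E e^{\theta M(s)}\,\E e^{-\eta J(s,t)}\big)^{1/2}\\
&\le\frac4\kappa\sum_{\ell\ge0}(1-a\kappa/4)^\ell=\frac{16}{a\kappa^2}.
\end{align*}
Jensen's inequality gives $\E K(t)\le1+8z\log\big(16/(a\kappa^2)\big)$. Finally, $H\le m\le z$ and $1/\epsilon\le z$, so the logarithm is $O\big(z\log(2m/q)\big)$.
\end{proof}

\end{document}
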